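# Limits of Disentanglement by Sparsity: Sharp Thresholds on Classes and Ways in Episodic Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse task-specific predictors identify a disentangled representation when the tasks vary freely. In few-shot classification they do not, because every $N$-way episode is assembled from one pool of classes. We determine when sparsity still suffices. For $m$ factors and $C$ classes with random attributes, the answer is decided by the minimum $(C-m+1)$-cut of the episode hypergraph. On one side of a sharp threshold every solution is disentangled. On the other, some solution is sparser than the ground truth and has a vanishing disentanglement score. In particular, $(1+o(1))\rho^{-1/N}m$ classes are necessary and sufficient, where $\rho$ is the probability that $N$ classes agree on an attribute. We then study convex penalties on an unlimited pool with uniform binary attributes. Among models that fit the data, the group Lasso selects the disentangled one for $N\le3$ and rejects it for every $N\ge4$ once $m$ is large. A sup-norm penalty selects it for all $N$.

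## 1 Introduction

A classifier trained on enough classes recovers the latent factors of its data up to an invertible linear map (Roeder et al., 2021; Zhou & Klindt, 2026). For $m$ factors, $m+1$ classes can suffice. Removing the linear ambiguity takes a further principle, and Lachapelle et al. (2023) showed that sparsity of the task-specific predictors is one. Their theorem requires the coefficients of a task to vary richly within each support.

The same authors apply their method to few-shot classification, using a group Lasso penalty and 5-way episodes. They observe that their theorem does not cover this setting, and conjecture that an identifiability result can be proved for it (their Appendix D.3).

Episodes raise a specific difficulty. The classes in an episode determine its predictor, so millions of episodes may share a few dozen coefficient vectors. Moreover, a feature can be dropped only when the classes in the episode agree on it, and a learner can manufacture such agreements by mixing features.

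In this work, we find how far the sparsity principle extends to episodes. We keep the population likelihood and the sparsity constraints of the original theory, and change only the source of the tasks.

### 1.1 Contributions

1. We give a necessary condition for disentanglement, valid for every pool and every distribution over episodes, in terms of a minimum cut (Proposition 2.3).
2. We prove that this condition is sharp for random pools, under any episode distribution in which no class is too frequent (Theorem 2.4). This settles a likelihood version of the conjecture. It also gives the optimal numbers of classes and of episodes, with their leading constants (Corollary 2.7).
3. We show that the group Lasso relaxation is exact for binary attributes up to three ways and fails from four ways on. A sup-norm penalty repairs this, but no norm works for all attribute distributions (Theorem 3.1 and Proposition 3.2).

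### 1.2 Background

Let $f:\mathcal X\to\mathbb R^m$ be the ground-truth encoder, and assume that its values span $\mathbb R^m$. Learned encoders $\hat f$ also have width $m$, and they include all invertible linear images of $f$.

**Definition 1.1** (Disentanglement, as in Lachapelle et al., 2023). The encoder $\hat f$ is *disentangled* if $\hat f=DPf$ for an invertible diagonal matrix $D$ and a permutation matrix $P$.

The mean correlation coefficient is
$$\mathrm{MCC}=\max_\pi\frac1m\sum_j|\mathrm{corr}(\hat f_j,f_{\pi(j)})|,$$
where $\pi$ ranges over permutations. When we quote an MCC, and throughout Section 3, the coordinates of $f(x)$ are taken to be uncorrelated with unit variance. This is not needed elsewhere.

**Notation.** We write $e_j$ for the standard basis vectors, $\mathbf 1$ for the all-ones vector and $\|\cdot\|$ for the Euclidean norm. The $j$-th column of $L$ is $L_j$, and $\|W\|_{2,0}$ is the number of nonzero columns of $W$.

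## 2 Sparsity Disentangles When the Episodes Are Hard to Cut

### 2.1 Class & episode generating process

A *pool* is a matrix $V\in\mathbb R^{C\times m}$ whose row $v_c$ lists the attributes of class $c$. An *episode* is a set $A$ of $N\ge2$ classes, and $V_A$ is the corresponding $N\times m$ submatrix. A *design* is a probability distribution $\nu$ over episodes. In every episode the inputs have support $\mathcal X$, and the labels follow
$$p(\,\cdot\mid x,A)=\mathrm{softmax}(V_Af(x)).$$
For example, Bayes' rule gives this model when $v_c\in\{\pm1\}^m$, the classes are equally likely, and $f(x)=x$ has law $\mathcal N(v_c,I)$ in class $c$.

An *exact fit* is an encoder $\hat f$ together with predictors $\hat W^A$ that reproduce these probabilities for all $x\in\mathcal X$ and all $A$ in the support of $\nu$. For continuous encoders, the exact fits are the minimizers of the population cross-entropy.

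The softmax ignores a constant column. The true sparsity of an episode is therefore the number $\ell(A)$ of nonconstant columns of $V_A$. Theorems 3.1 and B.6 of Lachapelle et al. (2023) concern exact fits that satisfy, respectively,
$$\|\hat W^A\|_{2,0}\le\ell(A)\quad\text{for all }A\in\operatorname{supp}\nu,\tag{1}$$
$$\mathbb E_\nu\|\hat W^A\|_{2,0}\le\mathbb E_\nu\,\ell(A).\tag{2}$$
Clearly (1) implies (2). Their intra-support variability condition (Assumption 3.5) fails for a finite pool as soon as one such episode has $\ell(A)\ge N$.

Call $u\in\mathbb R^m$ *idle* in $A$ if $V_Au$ is a constant vector, and put
$$r(u)=\nu\{A:\ u\text{ is idle in }A\}.$$
The usual linear identifiability argument reduces the problem to a study of $r$.

**Lemma 2.1** (Linear reduction). *For every invertible $L$ and all vectors $b_A$, the encoder $\hat f=L^{-1}f$ with predictors $\hat W^A=V_AL+\mathbf 1b_A^\top$ is an exact fit. The sparsest choice of $b_A$ zeroes the columns that are idle in $A$, and gives*
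$$\mathbb E_\nu\|\hat W^A\|_{2,0}=m-\sum_jr(L_j).$$
*If $r(u)<1$ for all $u\ne0$, every exact fit has this form for some $L$ and $b_A$.*

### 2.2 Main identifiability result

View a family $\mathcal F$ of episodes as a hypergraph on the $C$ classes. Its *rank* is $C$ minus its number of connected components, where isolated classes count as components.

**Definition 2.2** (Uncut weight). Let $\beta_k=\max\{\nu(\mathcal F):\operatorname{rank}\mathcal F\le k\}$ and $\beta(\nu)=\beta_{m-1}$.

Thus $1-\beta(\nu)$ is the weight of a minimum $(C-m+1)$-cut. It is the least weight of episodes whose removal leaves at least that many components.

**Proposition 2.3** (Cut bound). *For any pool and any design with $\beta(\nu)>\max_jr(e_j)$, some entangled exact fit satisfies (2) strictly.*

Our main result shows that, for random pools, this is asymptotically the only obstruction. Draw the entries of $V$ from a law $\mu$, and let
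$$\rho=\sum_z\mu(\{z\})^N$$
be the probability that $N$ classes agree on an attribute. Call $\nu$ *transitive* if it is uniform on the orbit of one episode under a group of permutations of the classes. The assumptions are given in Section 2.3, and the proofs for this section are in Appendix A.

**Theorem 2.4** (Sharp cut criterion). *Fix $N\ge2$, $\mu$ and $\varepsilon\in(0,1)$. Let $m\to\infty$, with $C$ and $\nu$ depending on $m$. Under Assumptions 2.5 and 2.6, the following hold with probability tending to one.*

*(i) If $\beta(\nu)\le\rho-\varepsilon$, every exact fit that satisfies (1) or (2) is disentangled.*

*(ii) If $\beta(\nu)\ge\rho+\varepsilon$, some exact fit with $\mathrm{MCC}=O(\log m/m)$ satisfies (2) strictly. If $\nu$ is transitive, this fit can be chosen to satisfy (1) strictly in every episode.*

Intuitively, a true attribute is idle in a fraction $\rho$ of the episodes. A mixture of attributes has $m-1$ free parameters, each of which can tie two classes together, and these ties make it idle in a fraction $\beta(\nu)$.

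The work lies in showing that no mixture does appreciably better than both. General position arguments are unavailable, because discrete attributes produce many accidental ties. A direct union bound over patterns of ties is also unavailable, because the number of episodes is unrestricted.

### 2.3 Assumptions of Theorem 2.4

The first assumption makes attributes idle sometimes, but not always.

**Assumption 2.5** (Random attributes). The entries of $V$ are i.i.d. with law $\mu$, which has an atom and is not a point mass.

This covers binary attributes, attributes on a grid and spike-and-slab attributes. It implies $0<\rho<1$ and involves no moment condition.

**Assumption 2.6** (No dominant class). The design does not depend on $V$, and $\Delta:=\max_c\nu\{A:c\in A\}=o(1/\log m)$.

This holds whenever $C\ge m$ and all classes are used equally often, since then $\Delta=N/C$.

### 2.4 How many classes and episodes are needed?

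Say that a design *succeeds* if conclusion (i) holds, and *fails* if conclusion (ii) holds, with probability tending to one. The *complete design* is uniform on all $\binom CN$ episodes.

**Corollary 2.7** (Optimal budgets). *Fix $\varepsilon\in(0,1)$ and suppose that Assumptions 2.5 and 2.6 hold.*

*(a) Every design with $C\le(1-\varepsilon)\rho^{-1/N}m$ fails. The complete design with $C\ge(1+\varepsilon)\rho^{-1/N}m$ succeeds.*

*(b) Let $T^*=m/((N-1)\rho)$. Every design with at most $(1-\varepsilon)T^*$ distinct episodes fails. The uniform design on at least $(1+\varepsilon)T^*$ disjoint episodes succeeds.*

*(c) Split the pool into $D$ datasets of $n$ classes each, with $N\le n=o(m)$. Draw each episode uniformly from within a uniformly chosen dataset. This design fails if $D(n-1)\le(1-\varepsilon)m/\rho$ and succeeds if $D(n-1)\ge(1+\varepsilon)m/\rho$.*

For uniform binary attributes, $\rho=2^{1-N}$. A freely mixed pool then needs fewer than $2m$ classes, whereas a pool split into small datasets needs at least about $2^{N-1}m$. At five ways these numbers are $1.74m$ and $16m$.

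Proposition 2.3 also applies at finite sizes. Take the complete 5-way design on 64 classes, the size of the *mini*ImageNet training pool. Suppose every attribute is binary and splits the classes evenly. Since
$$\binom{37}5=435897>402752=2\binom{32}5,$$
constraint (2) cannot identify 37 or more factors, however the attributes are arranged. Linear identifiability can hold for up to 63.

## 3 The Group Lasso Disentangles Binary Attributes Only up to Three Ways

We now remove the shortage of classes and replace the sparsity constraint by a convex penalty. The pool is unlimited, so $V_A$ has i.i.d. entries with law $\mu$, which we take to have mean zero and variance one. Under Assumption 2.5, constraint (2) then identifies $f$ for every $N$ and $m$ (see the remark in Appendix A.2).

Given a norm $\|\cdot\|_\circ$ on $\mathbb R^N$, we minimize $\mathbb E\sum_j\|\hat W^A_j\|_\circ$ over exact fits. The learned features have unit variance, as under batch normalization. By Lemma 2.1 the problem is
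$$\min_L\ \sum_{j=1}^m\Phi(L_j)\quad\text{s.t. the rows of }L^{-1}\text{ are unit vectors},\tag{3}$$
where
$$\Phi(u)=\mathbb E\,\Omega(V_Au),\qquad\Omega(z)=\min_{b\in\mathbb R}\|z-b\mathbf 1\|_\circ.$$
The Euclidean norm gives the group Lasso. The proofs for this section are in Appendix B.

**Theorem 3.1** (Threshold in the number of ways). *Let $\mu$ be uniform on $\{\pm1\}$.*

*(i) For the group Lasso with $N\in\{2,3\}$ and any $m$, every minimizer of (3) is disentangled.*

*(ii) For the group Lasso with $N\ge4$, there is $c_N>0$ such that the following holds for all large $m$. Some feasible representation with $\mathrm{MCC}\le\sqrt{2/m}$ has at most $1-c_N$ times the penalty of the ground truth, and every minimizer has $\mathrm{MCC}\le1-c_N$.*

*(iii) For the sup-norm, with any $N\ge2$ and any $m$, every minimizer is disentangled.*

Mixing features has two opposite effects on the group Lasso. It destroys the idle episodes, which raises the penalty. It also makes the remaining column norms fluctuate more, which lowers their mean at a fixed second moment. Idle episodes have probability $2^{1-N}$, and the second effect wins from $N=4$ on.

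All exact fits have the same likelihood. Part (ii) therefore applies to the population relaxation in Appendix B.3 of Lachapelle et al. (2023), which adds the group Lasso to the outer loss. On these episodes, with normalized features, that relaxation has no disentangled minimizer for any penalty weight $\lambda>0$.

The repair in part (iii) cannot be made universal.

**Proposition 3.2** (No universal norm). *For every $N\ge2$ and every norm on $\mathbb R^N$, there is a finitely supported $\mu$ such that, for all large $m$, no minimizer of (3) is disentangled.*

## 4 Related Work

**Disentanglement from tasks.** Our constraints, and the step that extracts a permutation from $L$, come from Lachapelle et al. (2023). Fumero et al. (2023) combine sparsity with feature sharing. Zheng et al. (2026) and Park et al. (2026) obtain guarantees for nonlinear tasks. Zhou & Klindt (2026) obtain axis alignment in classification from nonnegativity and an energy constraint. To our knowledge, no earlier work determines how many classes sparsity requires, or how this depends on the episode design.

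**Dictionary learning.** Spielman et al. (2012) identify a square dictionary through the sparsest vectors of a subspace, using on the order of $m\log m$ independent samples. Cohen & Gillis (2019) show that $O(m)$ well-spread samples suffice when a fixed fraction of the coefficients vanish. Garfinkle & Hillar (2019) treat noisy data. These deterministic results rely on general position. Episodes overlap and may have discrete coefficients, so neither independence nor general position is available to us.

Proposition 2.3 is a dimension count in the spirit of the Singleton bound. Separating sparse from dense vectors, and conditioning on spanning rows, are standard devices for discrete random matrices (Odlyzko, 1988; Kahn et al., 1995).

**Convex penalties and Khintchine inequalities.** Wu & Yu (2018) study when $\ell_1$ dictionary learning is locally exact. It is classical that an ICA contrast suited to heavy tails can fail on light tails (Hyvärinen et al., 2001). This is the mechanism behind Theorem 3.1(ii) and Proposition 3.2. Sup-norm penalties for multiclass variable selection were studied by Zhang et al. (2008).

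Our two-way inequality is a case of Szarek's (1976). Oleszkiewicz (1999) and Havrilla & Tkocz (2021) treat symmetric real variables with an atom at zero, the latter when its mass is at least $1/2$. Uniform roots of unity without an atom are treated in arXiv:2612.45451. Three ways require a planar variable with an atom of mass only $1/4$. We prove that case by adapting the spectral method of Latała & Oleszkiewicz (1994).

## 5 Conclusion

Sparsity can disentangle in episodic classification, and a minimum cut of the episode design decides when it does. The group Lasso inherits this guarantee for uniform binary attributes only up to three ways.

Our results concern the population likelihood at the correct width, and the sharpness of the cut bound uses independent attributes. We have not analyzed a penalized hinge loss in the inner problem with finitely many shots. That version of the conjecture is not settled here.

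# Appendix

## A Proofs of Section 2

Given a family $\mathcal F$, choose a root in each component. Let $M_{\mathcal F}$ be the matrix with one row $v_c-v_{\mathrm{root}(c)}$ for each non-root class $c$. It has $\operatorname{rank}\mathcal F$ rows, and $u$ is idle in every episode of $\mathcal F$ if and only if $M_{\mathcal F}u=0$. Under Assumption 2.5, its entries are independent given the attributes of the roots, and each follows a translate of $\mu$.

**Proof of Lemma 2.1.** The first two claims follow from the shift invariance of the softmax. Conversely, an exact fit satisfies
$$(\hat w^A_c-\hat w^A_{c'})\hat f(x)=(v_c-v_{c'})f(x)$$
for all $c,c'\in A$, where $\hat w^A_c$ denotes a row of $\hat W^A$.

If $r(u)<1$ for all $u\neq0$, these differences $v_c-v_{c'}$ span $\mathbb R^m$. Selecting $m$ independent ones gives $f=L\hat f$ for some $L$. Since the values of $f$ span $\mathbb R^m$, the matrix $L$ is invertible and the values of $\hat f$ also span. Hence $\hat w^A_c-\hat w^A_{c'}=(v_c-v_{c'})L$. ∎

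**Proof of Proposition 2.3.** Let $\mathcal F$ attain $\beta(\nu)$. The matrix $M_{\mathcal F}$ has at most $m-1$ rows, so it annihilates some $u\ne0$. Then $r(u)\ge\beta(\nu)>\max_jr(e_j)$, so $u$ has at least two nonzero entries. Choose $j$ with $u_j\ne0$, replace column $j$ of the identity by $u$, and apply Lemma 2.1. ∎

### A.1 Technical lemmas

Let $p_*\in(0,1)$ be the largest mass of an atom of $\mu$. We use three standard facts, in which $c_0$ is an absolute constant.

- **(F1)** For a class of events of VC dimension at most $d$ and $n$ i.i.d. samples, the expected supremum of the deviation between empirical and true probabilities is at most $c_0\sqrt{d/n}$ (Vershynin, 2018, Theorem 8.3.23).
- **(F2)** If the $X_j$ are i.i.d. with law $\mu$ and $u$ has at least $K$ nonzero entries, every atom of $\sum_ju_jX_j$ has mass at most $\eta_K=c_0/\sqrt{K(1-p_*)}$ (Rogozin, 1961).
- **(F3)** A vector of $n$ independent coordinates, each with atoms of mass at most $p_*$, lies in a given $k$-dimensional subspace with probability at most $p_*^{n-k}$. Indeed, on that subspace some $k$ coordinates determine the others (Odlyzko, 1988).

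The suprema below are of jointly Borel functions, so they are measurable after completion.

Put $\rho(u)=\sum_z\mathbb P(\sum_ju_jX_j=z)^N$. This is the probability that $u$ is idle in a fixed episode, and $\rho(e_j)=\rho$.

**Lemma A.1** (Mixing reduces agreement). *There is $\rho'<\rho$, depending only on $\mu$ and $N$, such that $\rho(u)\le\rho'$ whenever $u$ has at least two nonzero entries.*

*Proof.* Write $p_Z(z)=\mathbb P(Z=z)$. For independent $Z$ and $Z'$ we have $p_{Z+Z'}=p_Z*p_{Z'}$, and hence
$$\|p_{Z+Z'}\|_N\le\|p_Z\|_N\|p_{Z'}\|_1\le\|p_Z\|_N.$$
It therefore suffices to treat $X_1+tX_2$ uniformly in $t\ne0$. Let $p=p_{X_1}$. If $\|p\|_1<1$, the first inequality gives the claim.

Otherwise $\mu$ has two atoms $z_1\ne z_2$, each of mass at least some $w>0$. With $h=t(z_2-z_1)$ and $\tilde p=p(\cdot-h)$, the triangle inequality gives
$$\|p_{X_1+tX_2}\|_N\le(1-2w)\|p\|_N+w\|p+\tilde p\|_N.$$
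Choose $z_0$ with $p(z_0)=p_*$, and let $n=\lceil2/p_*\rceil$. One of the points $z_0+h,\dots,z_0+nh$ has mass at most $p_*/2$. Some step along this progression therefore changes the mass by at least $p_*/(2n)$, so $\|p-\tilde p\|_N\ge p_*/(2n)$. Clarkson's inequality,
$$\|p+\tilde p\|_N^N+\|p-\tilde p\|_N^N\le2^N\|p\|_N^N,$$
now gives a gap that does not depend on $t$. ∎

The *closure* of $\mathcal F$ consists of all episodes contained in a component of $\mathcal F$. It has the same rank as $\mathcal F$.

**Lemma A.2** (Two VC bounds). *(a) As $u$ ranges over a $d$-dimensional subspace, the sets $\{M\in\mathbb R^{N\times m}:Mu\text{ is constant}\}$ have VC dimension at most $d$. (b) The closures of families of rank at most $k$ have VC dimension at most $k$.*

*Proof.* (a) Suppose $M_1,\dots,M_n$ are shattered. The subspaces on which $M_1u,\dots,M_iu$ are all constant then decrease strictly for $i=0,\dots,n$. Hence $n\le d$.

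(b) If $A_1,\dots,A_n$ are shattered, no $A_i$ lies in the closure of its predecessors. Each $A_i$ therefore increases the rank, and the final rank is at most $k$. ∎

**Lemma A.3** (Continuity of cuts). *For $k\ge k'\ge1$, we have $\beta_k-\beta_{k'}\le2N(k-k')/k'$.*

*Proof.* Let $\mathcal F$ have rank $k''\in(k',k]$. Its episodes cover $n>k'$ classes. Put $t=2(k''-k')$. If $t>n$, the claimed bound exceeds one.

Otherwise delete $t$ covered classes uniformly at random, along with the episodes that contain them. A component of size $q\ge2$ that loses $i$ classes loses rank at least $\min(i,q-1)\ge i/2$. The remaining family therefore has rank at most $k'$. Each episode is deleted with probability at most $Nt/n\le2N(k-k')/k'$, so some choice loses no more than this weight. ∎

**Lemma A.4** (Sparse vectors). *For fixed $K$, the supremum of $|r(u)-\rho(u)|$ over vectors with at most $K$ nonzero entries tends to zero in probability.*

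*Proof.* Fix a set $J$ of $K$ coordinates, and let $Y_J$ be the supremum over vectors supported on $J$. Draw $n=\lfloor\Delta^{-1/3}\rfloor$ auxiliary episodes independently from $\nu$. Let $\hat r(u)$ be the fraction of them in which $u$ is idle.

Given $V$, (F1) and Lemma A.2(a) bound the expectation of $\sup|r-\hat r|$ by $c_0\sqrt{K/n}$. The auxiliary episodes are pairwise disjoint with probability at least $1-n^2N\Delta$. Given disjoint episodes, their matrices $V_A$ are i.i.d., so the same bound holds for $\sup|\hat r-\rho(\cdot)|$. Thus
$$\mathbb EY_J\le2c_0\sqrt{K/n}+n^2N\Delta=o(1).$$

Changing $v_c$ changes $Y_J$ by at most $d_c=\nu\{A:c\in A\}$, and $\sum_cd_c^2\le N\Delta$. McDiarmid's inequality gives
$$\mathbb P(Y_J>\mathbb EY_J+t)\le e^{-2t^2/(N\Delta)}.$$
By Assumption 2.6, we can take a union bound over the at most $m^K$ sets $J$. ∎

**Lemma A.5** (Dense vectors). *For all $\Lambda,\delta>0$ there is $K$ with the following property. Fix any list of at most $\Lambda m$ episodes. With probability at least $1-2^{-m}$, for every $u$ with more than $K$ nonzero entries, the listed episodes in which $u$ is idle form a family of rank at most $(1+\delta)m$.*

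*Proof.* Suppose such a vector is idle throughout a subfamily $\mathcal F$ of larger rank. Since $M_{\mathcal F}u=0$, some set $I$ of at most $m-1$ rows spans all the rows of $M_{\mathcal F}$. There are at most $2^{\Lambda m}2^{N\Lambda m}$ possible pairs $(\mathcal F,I)$.

Fix one pair, and condition on the roots and on the rows in $I$. The event requires these rows to annihilate some vector with more than $K$ nonzero entries. If they do, fix one such vector $u^*$, depending only on the conditioning.

More than $\delta m$ rows remain, and each must also annihilate $u^*$. By (F2) and independence, this has probability at most $\eta_K^{\delta m}$. Choose $K$ so that $2^{(N+1)\Lambda}\eta_K^\delta\le1/2$. ∎

### A.2 Proof of Theorem 2.4

Throughout, $\delta=\varepsilon/(12N)$ and $m$ is large.

**Part (i).** We first reduce the design to $O(m)$ episodes. Let $k=\lfloor(1+\delta)m\rfloor\le2m$. By Lemma A.3,
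$$\beta_k\le\beta(\nu)+3N\delta\le\rho-3\varepsilon/4.$$
Choose an integer $\Lambda$ with $c_0\sqrt{2/\Lambda}\le\varepsilon/16$, and take $K$ from Lemma A.5. Draw $\Lambda m$ auxiliary episodes from $\nu$, independently of $V$.

For every $V$, (F1), Lemma A.2 and Markov's inequality show that the following event has probability at least $1/2$. The empirical and true weights differ by at most $\varepsilon/4$ on every set $\{A:u\text{ is idle in }A\}$ and on every closure of rank at most $k$.

Call $V$ *bad* if $r(u)>\rho-\varepsilon/4$ for some $u$ with more than $K$ nonzero entries. Suppose $V$ is bad and the event above occurs. The sampled episodes in which $u$ is idle then have empirical weight greater than $\rho-\varepsilon/2\ge\beta_k+\varepsilon/4$. Their rank must therefore exceed $k$. Applying Lemma A.5 conditionally on the sample gives
$$\tfrac12\,\mathbb P(V\text{ is bad})\le2^{-m}.$$

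For vectors with between $2$ and $K$ nonzero entries, Lemmas A.1 and A.4 give $r(u)\le\rho'+o(1)$ uniformly. Lemma A.4 also gives $r(e_j)=\rho+o(1)$ uniformly in $j$. With probability tending to one, every $u$ with at least two nonzero entries thus satisfies
$$r(u)<\min_jr(e_j)\le\max_jr(e_j)<1.\tag{4}$$

Now consider an exact fit satisfying (2). By Lemma 2.1, $\hat f=L^{-1}f$ with $\sum_jr(L_j)\ge\sum_jr(e_j)$. Since $\det L\ne0$, some permutation $\pi$ has $L_{\pi(j),j}\ne0$ for all $j$. By (4), $r(L_j)\le r(e_{\pi(j)})$, with equality only if $L_j$ is a multiple of $e_{\pi(j)}$. All these inequalities must be equalities, so $\hat f$ is disentangled.

*Remark.* For the unlimited pool of Section 3, $r(u)=\rho(u)$. Lemma A.1 then gives (4) for every $m$, and the last paragraph applies unchanged.

**Part (ii).** By Lemma A.3, some family $\mathcal F\subseteq\operatorname{supp}\nu$ has rank at most $(1-\delta)m$ and weight at least $\rho+3\varepsilon/4$. Set
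$$h=\lceil4(N+1)\varepsilon^{-2}\log m\rceil,\qquad J=\{1,\dots,h\}.$$
If $\nu$ is transitive, let $\mathcal F_1,\dots,\mathcal F_h$ be the images of $\mathcal F$ under independent uniform group elements, drawn independently of $V$. Otherwise let every $\mathcal F_j$ equal $\mathcal F$. Write $M^{(j)}=M_{\mathcal F_j}$.

*Construction.* With probability tending to one, every $M^{(j)}$ has full row rank even after we delete the columns in $J$ and any one further column. Indeed, exposing the rows one at a time and using (F3) bounds the failure probability by $hm^2p_*^{\delta m-h-1}$.

Two consequences follow. First, there are vectors $a_j$ supported outside $J$ with $M^{(j)}(e_j+a_j)=0$. Second, for each $i\notin J$, some kernel vector of $M^{(1)}$ is supported outside $J$ and has a nonzero $i$-th entry. A generic combination $z$ of these kernel vectors has $z_i\ne0$ for all $i\notin J$.

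For $t>0$, define
$$L_1=e_1+a_1+tz,\qquad L_j=e_j+a_j\ \ (2\le j\le h),\qquad L_i=e_i\ \ (i>h).$$
Then $L=I+U$ with $U^2=0$, so $L^{-1}=I-U$. Take the exact fit of Lemma 2.1 with its sparsest predictors.

*Correlation.* We have $\hat f_j=f_j$ for $j\in J$, and $\hat f_i=f_i-\sum_{j\in J}U_{ij}f_j$ for $i\notin J$. As $t\to\infty$, the correlation of every learned feature with every factor outside $J$ tends to zero. Hence $\mathrm{MCC}\le(h+1)/m$ for large $t$.

*Sparsity on average.* For $j\in J$, the column $L_j$ is idle throughout $\mathcal F_j$. By Lemma A.4, $r(L_j)\ge\rho+3\varepsilon/4>r(e_j)$ for all $j\in J$ with probability tending to one. So (2) holds strictly.

*Sparsity in every episode.* Let $\nu$ be transitive, and fix $A$ in its support. Then
$$\ell(A)-\|\hat W^A\|_{2,0}\ \ge\ \sum_{j\in J}\big(\mathbb 1\{A\in\mathcal F_j\}-\mathbb 1\{e_j\text{ is idle in }A\}\big).$$
The summands are independent, lie in $[-1,1]$, and have mean $\nu(\mathcal F)-\rho\ge3\varepsilon/4$. By Hoeffding's inequality, their sum is nonpositive with probability at most $e^{-h\varepsilon^2/4}\le m^{-N-1}$.

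The family $\mathcal F$ covers at most $2m$ classes and contains at least a fraction $\rho$ of the support. The support therefore has at most $(2m)^N/\rho$ episodes. A union bound completes the proof. ∎

### A.3 Proof of Corollary 2.7

A component of rank $k$ contains at most $g(k)=\binom{k+1}N$ episodes. The function $g$ is convex on the nonnegative integers and $g(0)=0$, so $g$ is superadditive.

(a) If $C\le m$, then $\beta(\nu)=1$. Otherwise, the episodes inside a uniformly random set of $m$ classes have rank at most $m-1$ and expected weight $\binom mN/\binom CN$. This is a lower bound on $\beta(\nu)$ for every design. By superadditivity, it is the exact value for the complete design. It equals $(1+o(1))(m/C)^N$.

(b) If there are $T$ distinct episodes, keeping the heaviest ones gives
$$\beta(\nu)\ge\min\Big\{1,\frac1T\Big\lfloor\frac{m-1}{N-1}\Big\rfloor\Big\}.$$
The matching design is the case $n=N$ of (c).

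(c) Keeping whole datasets, and using $g(k)/g(n-1)\le k/(n-1)$ for $k\le n-1$, we obtain
$$\min\Big\{1,\frac1D\Big\lfloor\frac{m-1}{n-1}\Big\rfloor\Big\}\le\beta(\nu)\le\frac{m-1}{D(n-1)}.$$

In every case $\beta(\nu)$ is bounded away from $\rho$ on the required side, and Theorem 2.4 applies. ∎

## B Proofs of Section 3

### B.1 Technical lemmas

**Lemma B.1** (Mean distance to a hexagon). *Let $R\in\mathbb C$ and $s=|R|$. Let $a$ be the average of $|R+\zeta|$ over the sixth roots of unity $\zeta$. Then $a+s\ge\sqrt{4s^2+1}$.*

*Proof.* Pairing $\zeta$ with $-\zeta$ gives $a\ge1$, which suffices for $s\le2/3$.

Now let $s>2/3$ and write $R=se^{i\varphi}$. Then
$$|R+\zeta|=\sqrt{s^2+1}\,\sqrt{1+\tfrac{2s}{s^2+1}\cos(\varphi-\arg\zeta)}.$$
Expand the second root in its absolutely convergent binomial series, and average over $\zeta$. The odd powers cancel, and the nonconstant even powers have negative coefficients. The average of $\cos^{2k}(\varphi-\arg\zeta)$ is a cosine polynomial in $\varphi$ with nonnegative coefficients, so it is largest at $\varphi=0$. Hence $a$ is smallest at $\varphi=0$, and
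$$a\ge\frac{s+B}3,\qquad B=\sqrt{s^2+s+1}+\sqrt{s^2-s+1}.$$

Put $\delta=\sqrt{4s^2+1}-2s$. Then $0<\delta\le1/3$ and $4s\delta=1-\delta^2$. It remains to show $B\ge2s+3\delta$. We have
$$B^2=2s^2+2+\sqrt{(2s^2+1)^2+3},\qquad(2s+3\delta)^2=4s^2+3+6\delta^2.$$
The desired inequality is therefore equivalent to $12\delta^2(2s^2+1)+36\delta^4\le3$. Its left side equals
$$\tfrac32+9\delta^2+\tfrac{75}2\delta^4\le\tfrac32+1+\tfrac{25}{54}<3.\qquad∎$$

**Lemma B.2** (Khintchine inequality with an atom). *Let $(q,\theta)$ be $(2,\frac12)$ or $(6,\frac34)$. Let the $\xi_j$ be independent, each equal to $0$ with probability $1-\theta$ and otherwise uniform on the $q$-th roots of unity. For real $u\neq0$,*
$$\mathbb E\Big|\sum_ju_j\xi_j\Big|\ge\theta\|u\|,$$
*with equality exactly when $u$ has one nonzero entry.*

*Proof.* Discard zero entries, assume $\|u\|=1$, and put $F=|\sum_ju_j\xi_j|$. Since $\mathbb EF^2=\theta$, we must show $\operatorname{Var}F\le\theta(1-\theta)$.

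Let $F=\sum_SF_S$ be the orthogonal Hoeffding decomposition, and let $\operatorname{Var}_j$ denote the variance over $\xi_j$ alone. We have
$$\sum_j\mathbb E\operatorname{Var}_jF=\sum_S|S|\,\mathbb EF_S^2,\qquad\operatorname{Var}\mathbb E[F\mid\xi_j]=\mathbb EF_{\{j\}}^2.$$
It follows that
$$2\operatorname{Var}F\le\sum_j\big(\mathbb E\operatorname{Var}_jF+\operatorname{Var}\mathbb E[F\mid\xi_j]\big).\tag{5}$$

Fix $j$. Let $R=\sum_{i\ne j}u_i\xi_i/u_j$ and $s=|R|$, and let $a$ be the average of $|R+\zeta|$ over the $q$-th roots of unity. Conditioning on whether $\xi_j=0$ gives
$$\operatorname{Var}_jF=u_j^2\big[\theta(s^2+1-a^2)+\theta(1-\theta)(a-s)^2\big].$$
The law of $R$ is invariant under multiplication by these roots, so $\mathbb E[F\mid\xi_j=\zeta]=|u_j|\,\mathbb Ea$ for each of them. Thus
$$\operatorname{Var}\mathbb E[F\mid\xi_j]=u_j^2\theta(1-\theta)\big(\mathbb E(a-s)\big)^2\le u_j^2\theta(1-\theta)\,\mathbb E(a-s)^2.\tag{6}$$

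We claim that, pointwise,
$$s^2+1-a^2+2(1-\theta)(a-s)^2\le2(1-\theta).$$
For $\theta=\frac12$ this reads $s(s-a)\le0$, which follows from the triangle inequality. For $\theta=\frac34$ it reads $(a+s)^2\ge4s^2+1$, which is Lemma B.1. The $j$-th term of (5) is therefore at most $2\theta(1-\theta)u_j^2$, and summing proves the inequality.

Equality requires equality in (6), so $a-s$ must be almost surely constant. Now $a-s=1$ when $R=0$, which has positive probability, while $a-s<1$ when $R\ne0$. Hence $R=0$ almost surely, and $u$ has one nonzero entry. The converse is immediate. ∎

**Lemma B.3** (Two tests for Problem (3)). *Let $\kappa=\Phi(e_1)$ and $\gamma=\mathbb E\,\Omega(G)$, where $G\sim\mathcal N(0,I_N)$.*

*(a) Suppose $\Phi(u)\ge\kappa\|u\|$, with equality only on the coordinate axes. Then the minimizers of (3) are the signed permutation matrices.*

*(b) There is a feasible $L$ with $\mathrm{MCC}\le\sqrt{2/m}$ and penalty $(\gamma+o(1))m$. Every disentangled feasible $L$ has penalty $\kappa m$.*

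*Proof.* (a) Row $j$ of $L^{-1}$ is a unit vector whose inner product with $L_j$ is one, so $\|L_j\|\ge1$. The penalty is thus at least $\kappa m$. Equality holds exactly when every column is a signed basis vector.

(b) Take the orthogonal discrete cosine transform matrix, whose entries are at most $\sqrt{2/m}$ in absolute value. By Lindeberg's theorem, $V_AL_j$ converges in law to $G$ along any sequence of columns. The second moments are bounded and $\Omega$ is Lipschitz, so $\max_j|\Phi(L_j)-\gamma|\to0$. Finally, the disentangled feasible matrices are the signed permutations. ∎

### B.2 Proof of Theorem 3.1

For the group Lasso, $\Omega(z)=\|z-\bar z\mathbf 1\|$, where $\bar z$ is the mean of the entries of $z$.

**Part (i).** For $N=2$, we have $\Omega(z)=|z_1-z_2|/\sqrt2$. For $N=3$, Parseval's identity gives
$$\Omega(z)=\sqrt{2/3}\,|z_1+\omega z_2+\omega^2z_3|,\qquad\omega=e^{2\pi i/3}.$$
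When $z$ is a vector of uniform signs, $(z_1-z_2)/2$ and $(z_1+\omega z_2+\omega^2z_3)/2$ have the two laws of Lemma B.2. Lemma B.3(a) therefore applies.

We also record the two-way case in another form. If $Z$ and $Z'$ are two entries of $V_Au$, then
$$\mathbb E|Z-Z'|\ge\|u\|,\tag{7}$$
with equality only on the coordinate axes.

**Part (ii).** We first show $\gamma<\kappa$. Let $d=N-1$, so that $\gamma=\mathbb E\chi$ for a chi variable with $d$ degrees of freedom. Since $\mathbb E\chi^3=(d+1)\gamma$, we have $\operatorname{Cov}(\chi,\chi^2)=\gamma$. Cauchy–Schwarz gives $\gamma^2\le2d(d-\gamma^2)$, that is,
$$\gamma^2\le d-\frac d{2d+1}.\tag{8}$$

Let $x$ be the mean of $N$ uniform signs, and put $F=\sqrt{N(1-x^2)}$. Then $\kappa=\mathbb EF$ and $\mathbb EF^2=d$. For $N\ge6$,
$$d-\kappa^2\le\mathbb E(\sqrt N-F)^2\le N\,\mathbb Ex^4=\frac{3N-2}{N^2}\le\frac49<\frac5{11}\le\frac d{2d+1}.$$
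For the two remaining cases, we enumerate the values of $x$ and compare with (8).

| $N$ | $\kappa$ | $\kappa^2$ | Bound (8) on $\gamma^2$ |
|---|---|---|---|
| 4 | $(3+2\sqrt3)/4$ | $>2.61$ | $18/7<2.58$ |
| 5 | $\sqrt5(1+\sqrt6)/4$ | $>3.71$ | $32/9<3.56$ |

Thus $\gamma<\kappa$ for all $N\ge4$. By Lemma B.3(b), for some $c>0$ and all large $m$, a feasible representation with $\mathrm{MCC}\le\sqrt{2/m}$ has penalty at most $(1-c)\kappa m$.

We now bound the MCC of the minimizers. Jensen's inequality gives $\Phi(u)\ge\kappa|u_i|$ for every $i$. Since $\Omega(z)\ge|z_1-z_2|/\sqrt2$, inequality (7) gives $\Phi(u)\ge\|u\|/\sqrt2$. In particular, the sublevel sets of (3) are compact and minimizers exist.

Let $L$ be feasible, let $\pi$ attain its MCC, and put $\alpha_j=|(L^{-1})_{j,\pi(j)}|$. Then
$$1=(L^{-1}L)_{jj}\le|L_{\pi(j),j}|+\sqrt{1-\alpha_j^2}\,\|L_j\|\le\Phi(L_j)\Big(\frac1\kappa+2\sqrt{1-\alpha_j}\Big).$$
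Hence $\Phi(L_j)\ge\kappa(1-2\kappa\sqrt{1-\alpha_j})$. Averaging and using concavity of the square root, we get
$$\frac1m\sum_j\Phi(L_j)\ge\kappa\big(1-2\kappa\sqrt{1-\mathrm{MCC}}\big).$$
Every minimizer therefore has $1-\mathrm{MCC}\ge c^2/(4\kappa^2)$. Take $c_N=\min\{c,\ c^2/(4\kappa^2)\}$.

**Part (iii).** For the sup-norm, $2\Omega(z)=\max_iz_i-\min_iz_i$. Let $H$ be the distribution function of one entry of $V_Au$. Then
$$2\Phi(u)=\int_{\mathbb R}\big(1-H(t)^N-(1-H(t))^N\big)\,dt.$$
For $y\in[0,1]$,
$$1-y^N-(1-y)^N=y(1-y)\sum_{k=0}^{N-2}\big(y^k+(1-y)^k\big)\ge4(1-2^{1-N})\,y(1-y),$$
because the sum is convex and symmetric about $1/2$. Since $\mathbb E|Z-Z'|=2\int H(1-H)$, inequality (7) yields
$$\Phi(u)\ge(1-2^{1-N})\,\mathbb E|Z-Z'|\ge(1-2^{1-N})\|u\|=\Phi(e_1)\|u\|.$$
Equality holds only on the coordinate axes, so Lemma B.3(a) applies. ∎

### B.3 Proof of Proposition 3.2

The seminorm $\Omega$ is not identically zero, so $\gamma>0$. Choose $c$ such that $\Omega(z)\le c\sum_i|z_i|$ for all $z$.

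Let $g$ be standard normal, and put $X=g\,\mathbb 1\{|g|\le t\}$ and $\tau=\mathbb E[|g|\,\mathbb 1\{|g|>t\}]$. Then $\operatorname{Var}X\le1-t\tau$, and independent copies of $X$ satisfy
$$\mathbb E\,\Omega(X_1,\dots,X_N)\ge\gamma-cN\tau.$$
Rescale $X$ to unit variance. Since $t\tau\to0$, for large $t$ its law has
$$\kappa\ge(\gamma-cN\tau)(1+t\tau/2)>\gamma.$$
Rounding $X$ symmetrically to a sufficiently fine grid, and rescaling again, preserves this strict inequality. The resulting law $\mu$ has finite support, and Lemma B.3(b) completes the proof. ∎
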